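# POLYNOMIAL-TIME VARIABLE SELECTION AND INFERENCE FOR SPARSE SINGLE INDEX MODELS WITH UNKNOWN SUB-GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

This paper studies a single index model with $d$ regressors, $d_1$ of them relevant, and an unknown smooth link that need not be monotone. The law of the regressors is unknown. It is assumed sub-Gaussian, with bounded one- and two-dimensional marginal densities. We construct a polynomial-time estimator and prove that it selects the relevant regressors and is asymptotically normal, provided that the nonzero coefficients exceed $\sqrt{\log d/n}$ by a power of $\log n$. Two settings are covered. In the first, the errors are independent of the regressors and the link has an isolated level in the range of the index. No symmetry, log-concavity or independence of the regressors is then needed, and it suffices that $d_1^2\log d\le n/\mathrm{polylog}(n)$. In the second, the design obeys a variance bound for polynomials, which a Poincaré inequality implies. Links without an isolated level are then covered too, with $d_1^2$ replaced by $d_1^k$ for a finite order $k$. Under homoscedasticity the asymptotic variance does not exceed that of semiparametric least squares on the true support.

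## 1. INTRODUCTION

The single index model combines a linear index with a nonparametric link, and its classical estimators solve nonconvex problems (Ichimura, 1993). The same is true of their penalized versions (Liang et al., 2010; Radchenko, 2015). When the dimension is large, an oracle property of some minimizer does not tell us how to find that minimizer.

Dong and Tu (2024) address this difficulty by expanding the link in Hermite polynomials, which turns the model into a linear regression on tensor features. Their Theorem 3.1 gives selection consistency and asymptotic normality for a local minimizer of a penalized criterion. The expansion is costly. Their Assumption 3.5(i) requires each of the $s_0$ nonzero tensor coefficients to be much larger than $\sqrt{s_0\log d/n}$. The squares of these coefficients have a bounded sum, so $s_0^2\log d=o(n)$. A nonzero Hermite coefficient of degree $p$ gives $s_0\ge d_1^p/p!$. Their theorem therefore needs $d_1^{2p}\log d=o(n)$ for a polynomial link of degree $p$, and $d_1=n^{o(1)}$ for any other link.

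Sharper polynomial-time results restrict the link or the design. Monotone links can be learned under general designs (Kalai and Sastry, 2009). Non-monotone links have been treated under Gaussian designs (Neykov, Wang, and Liu, 2016; Damian et al., 2024) and under known densities (Yang, Balasubramanian, and Liu, 2017). Bruna, Pillaud-Vivien, and Zweig (2023) treat a known link under spherical or nearly Gaussian designs. Eftekhari, Banerjee, and Ritov (2021) obtain inference under elliptical designs when the response is correlated with the index.

Two recent papers are closest to ours. For standard Gaussian regressors and $d_1=o(\sqrt d)$, Chen et al. (2026) recover the index from about $d_1^{k^*}$ observations, where $k^*$ is the generative exponent of Damian et al. (2024). They also prove a matching statistical query lower bound. Diakonikolas, Kane, and Ma (2026) study robust learning of multi-index models under log-concave designs.

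This paper makes three contributions. All concern smooth links and sub-Gaussian designs with bounded marginal densities.

First, we reach the Gaussian sample size $d_1^2\log d$, up to logarithms, with no structural condition on the design. This requires independent errors and a link with an isolated level, a class that includes all five links simulated by Dong and Tu. We know of no earlier polynomial-time guarantee of this kind for unknown non-monotone links.

Second, under a variance bound for polynomials of the regressors, we cover the remaining links and errors that are only mean independent. The sample size is $d_1^k\log d$, where $k$ is a finite order determined by the model. For Gaussian designs one may take $k=\max(k^*,2)$.

Third, in both settings we prove the full oracle property for the computed estimator. Every regressor may be unbounded, and the signal condition involves only the index coefficients.

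Several ingredients are borrowed. Directions of small variance on level sets are used in contour regression (Li, Zha, and Chiaromonte, 2005), in null initialization (Chen, Fannjiang, and Liu, 2018), and by Lanteri, Maggioni, and Vigogna (2022). Our semidefinite program is that of d'Aspremont et al. (2007). Extracting directions iteratively from conditional moments follows Diakonikolas et al. (2025). Bounding moment tensors by isoperimetry appears in Liu and Li (2022) and in Diakonikolas, Kane, and Ma (2026). The refinement stage combines local linearization, as in Xia et al. (2002), with multi-stage convex relaxation (Zhang, 2010; Fan, Xue, and Zou, 2014).

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We write $\|\cdot\|_{\rm op}$ for the operator norm and $G^+$ for the Moore–Penrose inverse. For $a\in\mathbb R^m$, $\|a\|_m^2=\|a\|^2/m$. The set $\mathbb Q_N$ consists of the fractions $p/q$ with $|p|\le N$ and $1\le q\le N$.

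## 2. METHODOLOGY

### 2.1. The Model and Tuning Parameters

We observe independent copies $(x_t,y_t)$, $t=1,\dots,n$, of

$$y=g(u)+\epsilon,\qquad u=x'\theta_0,\qquad \|\theta_0\|=1,\quad\theta_{01}>0.\tag{2.1}$$

The link $g$ is fixed. The dimension $d\ge2$, the vector $\theta_0$ and the law of $(x,\epsilon)$ may depend on $n$. Let $J$ be the support of $\theta_0$, $d_1=|J|$, and $\theta_1=\theta_{0,J}$.

The inputs of the procedure are an integer $k\ge2$ and a constant $c_*$. Put

$$\ell=(\log n)^{c_*},\quad\lambda=\ell\sqrt{\frac{\log d}{n}},\quad R=(\ell\lambda)^{-1/k},\quad h=\frac{n^{-1/4}}{\ell},\quad b=n^{-1/7},\quad N=\lceil(\log\log n)^{1/3}\rceil.$$

Each operation below uses a new fold of $m=\lfloor n/\log^2n\rfloor$ observations, although operations run in parallel may share one. There are $O(\log n)$ folds. The remaining $n(1-o(1))$ observations form the *main sample*. Ties and degenerate cases are resolved arbitrarily.

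### 2.2. A List of Candidate Directions

In this subsection, $\widehat Ef$ is the average over a fold of $f$ clipped to $\pm\sqrt{n/\log d}$, applied entrywise.

**Search I.** Consider every function $\psi(y)=\sum_{i=1}^N(a_i\cos q_iy+a_i'\sin q_iy)$ with $a_i,a_i',q_i\in\mathbb Q_N$. Form

$$\widehat M_\psi=\widehat E[\psi]\,\widehat E[\psi xx']-\widehat E[\psi x]\,\widehat E[\psi x]',$$

and solve

$$\min\{\langle\widehat M_\psi,F\rangle:\ F\succeq0,\ \operatorname{tr}F=1,\ \|F\|_1\le R^2\}.\tag{2.2}$$

Record a leading unit eigenvector of the solution, with both signs.

**Search II.** Define the symmetric Appell tensors $A_j(x)$ by

$$\frac{e^{t'x}}{Ee^{t'x}}=\sum_{j\ge0}\frac{\langle A_j(x),t^{\otimes j}\rangle}{j!}.$$

Then $\langle A_j(x),\omega^{\otimes j}\rangle=a_j(x'\omega)$, where $a_j$ is the Appell polynomial of the scalar variable $x'\omega$. It is monic of degree $j$. For Gaussian $x$ this is the Hermite addition formula used by Dong and Tu.

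Each entry of $C_j(\psi)=E[\psi A_j(x)]$ is a fixed polynomial in moments $E\prod x_i$ and $E\psi\prod x_i$ of degree at most $j$. Let $\widetilde C_j(\psi)$ be obtained by replacing $E$ with $\widehat E$ and soft-thresholding the entries at $\lambda$. We view it as a $d\times d^{j-1}$ matrix.

Start with the list $\{0\}$ and perform $N^2$ rounds. In each round, take every listed $v$, every $j\le k$, and every $\psi$ equal to the sine or cosine of $qy+q'x'v$ with $q,q'\in\mathbb Q_N$. For each of the $N$ leading left singular vectors $f$ of $\widetilde C_j(\psi)$, add to the list the Euclidean projections of $v\pm f/N$ onto $\{\|\cdot\|_1\le R\}$.

Let $\mathcal L$ collect the nonzero outputs of both searches, normalized to unit length.

### 2.3. Penalized Estimation and Recovery of the Index Vector

Write $[z]=h\lfloor z/h\rfloor$. Given a unit vector $v$, a function $\varphi$ and data $(X,Y)$, put $s_t=[x_t'v]$. Let $\Pi_v$ average over observations with the same $s_t$, and set

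$$Z=(I-\Pi_v)\operatorname{diag}\{\varphi(s_t)\}X,\qquad J(v)=\{j:|v_j|>\ell\lambda\}.$$

A *step* maps $v$ to $v^+=\vartheta/\|\vartheta\|$, where

$$\vartheta\in\operatorname*{argmin}_{v'\vartheta=1}\Big\{\|Y-Z\vartheta\|_m^2+\lambda\sum_{j\notin J(v)}|\vartheta_j|\Big\}.\tag{2.3}$$

A *run* consists of $\lceil\log n\rceil$ successive steps with the same $\varphi$, each on a new fold.

Let $\Phi$ be the set of functions that vanish outside $[-N,N)$, are constant on each $[i/N,(i+1)/N)$, and take values in $\{j/N:|j|\le N^2\}$. The estimator is computed in four stages.

1. Perform a run from each pair in $\mathcal L\times\Phi$. On a new fold, choose the output $\check v$ that minimizes $Q(v)=\|(I-\Pi_v)Y\|_m^2$.
2. Call a cell $[ib,(i+1)b)\subset[-N,N]$ *retained* if it contains at least $mb/\log n$ of the values $x_t'\check v$ in a new fold. Let $\mathcal R$ be the union of the retained cells. On another fold, regress $y_t$ on a quadratic in $x_t'\check v$ within each retained cell. Let $\varphi_1$ be the fitted derivative on $\mathcal R$, and zero elsewhere.
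3. Starting from $\check v$, perform three consecutive runs with $\varphi_1,\varphi_2,\varphi_3$. If $v\mapsto v^+$ is the last step of run $i\le2$, obtain $\varphi_{i+1}$ as in stage 2, by regressing $y_t-\varphi_i(x_t'v)\,x_t'(v^+-v)$ on a quadratic in $x_t'v$.
4. Let $v$ be the final output and $\widehat J=J(v)$. Set the coordinates of $v$ outside $\widehat J$ to zero and normalize, obtaining $\bar v$. Compute $Z$ from $(\bar v,\varphi_3)$ on the main sample. Let $\widehat\vartheta$ minimize $\|Y-Z\vartheta\|$ over vectors supported on $\widehat J$ with $\bar v'\vartheta=1$. Put $\widehat\theta=\operatorname{sgn}(\widehat\vartheta_1)\widehat\vartheta/\|\widehat\vartheta\|$.

For inference, let $\bar Z=Z_{\widehat J}(I-\bar v_{\widehat J}\bar v_{\widehat J}')$, $G=\bar Z'\bar Z$ and $\widehat\epsilon=(I-\Pi_{\bar v})Y-Z\widehat\vartheta$. Define

$$\widehat V=G^+\bar Z'\operatorname{diag}(\widehat\epsilon_t^{\,2})\bar ZG^+.$$

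The number of tensors, the number of semidefinite programs and $|\mathcal L\times\Phi|$ are all $\exp\{O(N^2\log N)\}$, which is at most $\log n$ for large $n$. Each tensor is formed and decomposed in $O((n+d)d^k)$ operations, and (2.2) and (2.3) are convex. For fixed $k$ the running time is thus polynomial in $n$ and $d$. We treat the convex programs as solved exactly; an error of $n^{-3}$ in their objectives would not affect the proofs.

## 3. ASYMPTOTIC THEORY

### 3.1. Assumptions

The constants $K\ge1$ and $\gamma>0$ do not depend on $n$.

**Assumption 3.1.** Almost surely $E(\epsilon|x)=0$, $E(\epsilon^2|x)\ge1/K$ and $E(\epsilon^4|x)\le K$. Moreover $P(|\epsilon|>z)\le K\exp(-z^\gamma/K)$ for $z>0$.

**Assumption 3.2.** For all orthonormal $v,w$, we have $E\exp\{(x'v)^2/K^2\}\le2$, and both $x'v$ and $(x'v,x'w)$ have densities bounded by $K$.

**Assumption 3.3.** $g\in C^3(\mathbb R)$, $|g^{(j)}(z)|\le Ke^{K|z|}$ for $0\le j\le3$, and $Eg'(u)^2\ge1/K$.

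**Assumption 3.4.** $d_1^k\log d\le n/\ell^8$ and $\min_{j\in J}|\theta_{0j}|\ge2\ell^2\sqrt{\log d/n}$.

Assumption 3.2 says little about the dependence among regressors. It holds, for example, for any sub-Gaussian vector plus independent standard normal noise. It does exclude discrete regressors.

DEFINITION 3.1. *Consider any subsequence and vectors $v_n$ such that $\|\theta_0-v_n\|\to\rho\in(0,1]$ and $(x'v_n,\,x'(\theta_0-v_n),\,y)$ converges in law to some $(S,W,Y)$. The model has order at most $k$ if, for every such limit, $E(W^j|S,Y)$ is nonconstant for some $j\le k$.*

**Assumption 3.5.** At least one of the following holds.

**(A)** *Isolated level.*

(i) The error is independent of $x$ and has a fixed law whose characteristic function is nonzero on a dense set.

(ii) There is a fixed $z_0$ such that the density of $u$ is at least $1/K$ on $\{|z-z_0|\le1/K\}$ and $\liminf_{|z|\to\infty}|g(z)-g(z_0)|>0$. Among the solutions of $g(z)=g(z_0)$, the point $z_0$ is either the only one, or the only one at which $g'$ vanishes.

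**(B)** *Polynomial variance bound.*

(i) $E\langle A_j(x),B\rangle^2\le K^2\|B\|^2$ for all tensors $B$ of order $j\le k$.

(ii) The model has order at most $k$.

The procedure does not need to know which alternative holds, and under (A) we take $k=2$. The condition on the characteristic function holds whenever $Ee^{c|\epsilon|}<\infty$ for some $c>0$.

Condition (A)(ii) covers strictly monotone links, and strictly U-shaped links whose minimizer lies in the range of the index. It also covers oscillating links such as $z^6-15z^4+45z^2-15$, with $z_0=0$. It does not cover $\cos z$.

Condition (B)(i) is an analogue of the upper eigenvalue bound that Dong and Tu impose on their Hermite features, but it concerns all regressors. It fails for simple scale mixtures of normals in growing dimension, which (A) allows.

### 3.2. Asymptotic Properties

Let $\mathcal I=E[g'(u)^2\operatorname{Var}(x_J|u)]$.

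THEOREM 3.1. *Let Assumptions 3.1–3.5 hold, and let $c_*$ exceed a constant that depends only on $\gamma$.*

1. *$P(\widehat J=J)\to1$.*
2. *For unit vectors $\alpha\in\mathbb R^{d_1}$ with $\limsup|\alpha'\theta_1|<1$,*
$$\frac{\alpha'(\widehat\theta_J-\theta_1)}{(\alpha'\widehat V\alpha)^{1/2}}\xrightarrow{d}\mathcal N(0,1),$$
*and $n\alpha'\widehat V\alpha$ is bounded away from zero and infinity in probability.*
3. *If also $E(\epsilon^2|x)=\sigma^2$, then $n\alpha'\widehat V\alpha\le\sigma^2\alpha'\mathcal I^+\alpha+o_P(1)$. Equality holds if $z\mapsto E(x_J|u=z)$ is Lipschitz uniformly in $n$.*

The matrix $\sigma^2\mathcal I^+$ is the asymptotic variance of semiparametric least squares with $J$ known. In fixed dimension it is the efficiency bound (Newey and Stoker, 1993). The direction $\alpha=\theta_1$ is excluded because the unit norm makes it degenerate.

The next two results show when (B) holds.

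PROPOSITION 3.1. *Condition (B)(i) holds for every fixed $k$, with a suitable $K$, in each of the following cases.*

1. *$\operatorname{Var}f(x)\le C_PE\|\nabla f(x)\|^2$ for all smooth $f$, with $C_P$ bounded.*
2. *$x=\Gamma z$, where $\|\Gamma\|_{\rm op}$ is bounded and $z$ has independent, uniformly sub-Gaussian coordinates.*

PROPOSITION 3.2. *Let Assumptions 3.1–3.3 hold.*

1. *The order is finite.*
2. *If $g$ consists of $p$ strictly monotone pieces, the order is at most $p$.*
3. *If $g$ is a polynomial, (A)(i) holds, and $\liminf_nP(|u|>z)>0$ for every $z$, the order is at most $2$.*
4. *If $x$ is centered Gaussian and the law of $(u,y)$ is fixed, the order equals the generative exponent $k^*=\min\{j:E(u^j|y)\text{ is nonconstant}\}$.*

Consider the designs in Proposition 3.1 and a polynomial link of degree $p\ge2$. The requirement $d_1^{2p}$ of Dong and Tu becomes $d_1^p$ in general, and $d_1^2$ with independent errors and an unbounded index. For nonpolynomial links, the range $d_1=n^{o(1)}$ becomes a positive power of $n$. Under (A) that power is $1/2$, up to logarithms, when $d$ is polynomial in $n$.

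The two sets of assumptions are not nested. Dong and Tu do not impose our two-dimensional density bound or Assumption 3.5, and they allow faster growth of $g$.

The Gaussian model with $g(z)=z^2$ and normal errors satisfies (A) and has $k^*=2$. The lower bound of Chen et al. (2026) is therefore evidence that the exponent $2$ cannot be lowered over the class (A). It gives the same evidence for the exponent $k$ over the class (B). That bound concerns statistical query algorithms, and we claim no unconditional computational lower bound.

## 4. CONCLUSION

Under Assumptions 3.1–3.5, the oracle property in a sparse single index model is attainable in polynomial time without knowing the link or the design. The result is asymptotic. The sequence $N$ grows very slowly, and we make no claim about finite-sample performance. Links without an isolated level, under designs that violate (B)(i), remain open.

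## APPENDIX

Part A gives auxiliary lemmas, part B analyzes the candidate list, and part C proves the main results.

Throughout, $n$ is large and $c,C$ are positive constants free of $n$. We write $a\lesssim a'$ if $a\le C(\log n)^{c'}a'$ with $c'$ depending only on $\gamma$. Finitely many such relations occur, and $c_*$ is taken larger than all their exponents. Hence $a\lesssim a'$ implies $a=o(\ell a')$.

"W.h.p." means with probability $1-O(n^{-c})$. Such events may be intersected over the polylogarithmically many operations of the procedure. Outputs of earlier folds are treated as fixed.

Assumption 3.4 gives

$$R\ge\sqrt{d_1},\qquad\lambda R^k=1/\ell,\qquad\lambda^2d_1\to0,\qquad\sqrt{d_1/n}\le2h/\ell.$$

Also, $|g^{(j)}|\le\log n$ on $[-N-1,N+1]$ for $j\le3$.

### A. Auxiliary Lemmas

LEMMA A.1. *Let $\epsilon$ be the error vector of a fold or of the main sample. Let $a_1,\dots,a_p$ be vectors determined by the regressors and by the other observations. W.h.p., $|a_i'\epsilon|\lesssim\|a_i\|\sqrt{\log(2p)}$ for all $i$.*

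**Proof.** Take $\tau=C(\log n)^{1/\gamma}$ with $P(|\epsilon_t|>\tau)\le n^{-10}$. Put
$$\epsilon_t^\dagger=\epsilon_t1\{|\epsilon_t|\le\tau\}-E(\epsilon_t1\{|\epsilon_t|\le\tau\}\,|\,x_t).$$
Then $E|\epsilon_t-\epsilon_t^\dagger|\le Cn^{-5}$, so $\|\epsilon-\epsilon^\dagger\|\le1$ w.h.p. Apply Hoeffding's inequality conditionally to each $a_i'\epsilon^\dagger$ and take a union bound. □

LEMMA A.2. *There are constants $c_0,\varepsilon_1,M_0>0$ with the following properties.*

1. *If $E(s-u)^2\le\varepsilon_1^2$, then $P(|g'(s)|\ge2c_0,\ |s|\le M_0)\ge2c_0$.*
2. *If $v,\Delta$ are orthonormal and $P(\mathcal E)\ge c_0$, then $E[1_{\mathcal E}\{x'\Delta-f(x'v)\}^2]\ge c$ for every measurable $f$.*
3. *For unit $v$ and measurable $f$, $E\{g(u)-f(x'v)\}^2\ge c\{1-(v'\theta_0)^2\}$.*

**Proof.** For $s=u$, part 1 follows from $Eg'(u)^2\ge1/K$, $Eg'(u)^4\le C$, the Paley–Zygmund inequality and tightness. It extends to nearby $s$, after adjusting the constants, because $g'$ is locally Lipschitz.

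For part 2, choose $M$ with $P(|x'v|>M)\le c_0/4$. The density bound gives $P(|x'v|\le M,\ |x'\Delta-f(x'v)|\le t)\le4KMt$. Take $t=c_0/(16KM)$.

By part 1 there is an interval $I_0$ with $P(u\in I_0)\ge c$ on which $|g'|\ge c_0$. With $\tau^2=1-(v'\theta_0)^2>0$, the pair $(u,x'v)$ has density at most $K/\tau$. Hence
$$P(u\in I_0,\ |x'v|\le M,\ |g(u)-f(x'v)|\le t)\le\frac{4KMt}{c_0\tau}.$$
Take $M$ large and $t$ a small multiple of $\tau$ to obtain part 3. □

Call $(v,\varphi)$ *$\kappa$-admissible*, for $\kappa\le1$, if:

- $v$ is a unit vector with $\|v-\theta_0\|\le1/2$;
- $\varphi$ vanishes outside $[-N,N]$, and $|\varphi-g'|\le\kappa$ wherever $\varphi\ne0$;
- $P(|\varphi([x'v])|\ge c_0)\ge c_0$.

For such a pair put $s=[x'v]$ and $H=E[\varphi(s)^2\operatorname{Var}(x|s)]$. Then $\|H\|_{\rm op}\le C$. By Lemma A.2, $\Delta'H\Delta\ge c\|\Delta\|^2$ for $\Delta\perp v$.

LEMMA A.3. *For an admissible pair, on a fold or the main sample, w.h.p. and for all $\Delta\in\mathbb R^d$,*
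$$\big|\|Z\Delta\|_m^2-\Delta'H\Delta\big|\le o(1)\big(\|\Delta\|^2+\lambda^2\|\Delta\|_1^2\big).$$

**Proof.** Only the $O(N/h)$ values of $s$ in $[-N,N]$ matter. Let $p_s$ be their probabilities and $m_s$ their counts. Values with $p_s<n^{-3}$ do not occur w.h.p., and they contribute $o(1)$ to $H$ in operator norm. Given any other value, $x'\Delta$ has sub-Gaussian norm at most $C\sqrt{\log n}\,\|\Delta\|$.

Condition on $s_1,\dots,s_m$. Then $Z\Delta=(I-\Pi_v)\zeta$, where the $\zeta_t=\varphi(s_t)\{x_t'\Delta-E(x_t'\Delta|s_t)\}$ are independent and centered, with sub-Gaussian norms $\lesssim\|\Delta\|$. The conditional mean of $Z'Z/m$ is
$$\bar H=\sum_s\frac{(m_s-1)_+}{m}\varphi(s)^2\operatorname{Var}(x|s).$$
Since $E\sum_s|(m_s-1)_+/m-p_s|\le C\sqrt{N/(hm)}$, Markov's inequality gives $\|\bar H-H\|_{\rm op}=o(1)$ w.h.p.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent centered $\zeta_t$ with sub-Gaussian norms at most $L$, and an orthogonal projection $P$ of $\mathbb R^m$, it gives
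$$P(|\zeta'P\zeta-E\zeta'P\zeta|>mt)\le2\exp\{-cm\min(t^2/L^4,\,t/L^2)\}.$$
Take $t=1/\log n$ and $q=\lceil\lambda^{-2}\rceil$. The union of $1/4$-nets of the $2q$-sparse unit spheres has log-cardinality at most $Cq\log d\le Cn/\ell^2$. A union bound shows that w.h.p. every principal submatrix of $Z'Z/m-\bar H$ of size at most $2q$ has operator norm $o(1)$.

Finally, as in Loh and Wainwright (2012), split $\Delta$ into blocks $\Delta^{(i)}$ of $q$ coordinates in decreasing order of magnitude. Then $\sum_i\|\Delta^{(i)}\|\le\|\Delta\|+\|\Delta\|_1/\sqrt q$. Summing over pairs of blocks completes the proof. □

### B. Consistency of the Candidate List

THEOREM B.1. *Under the conditions of Theorem 3.1, $\min_{v\in\mathcal L}\|v-\theta_0\|\to0$ in probability.*

**Proof.** If $Ef^2\le C$, clipping changes the mean of $f$ by at most $C\sqrt{\log d/n}$. By Bernstein's inequality, for uniformly bounded $\psi$, all moments used in the searches are estimated w.h.p. with error $\lesssim\sqrt{\log d/n}$. The entries of $\widehat M_\psi$ and of the unthresholded tensors are then within $\lambda$ of their population values. Fix $\varepsilon\in(0,1/K)$.

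**Case (A).** For $\eta>0$ let $w(r)=(1-|r-g(z_0)|/\eta)_+$. Let $P_\eta$ be the law of $x$ reweighted by $w(g(u))$, and let $\Sigma_\eta$ be its covariance matrix.

*The index has small variance under $P_\eta$.* For small $\eta$, the set $\{z:w(g(z))>0\}$ lies in a fixed bounded interval. If $z_0$ is the only solution, this set lies within $\varepsilon$ of $z_0$.

Otherwise, the solutions with $|z-z_0|\ge\varepsilon$ form a compact set of noncritical points, so they are finitely many. Hence
$$\int_{|z-z_0|\ge\varepsilon}w(g(z))\,dz\le C_\varepsilon\eta.$$
On the other hand, $g'(z_0)=0$ gives $\int_{|z-z_0|<\varepsilon}w(g(z))\,dz\ge c\sqrt\eta$. The upper and lower bounds on the density of $u$ now give $P_\eta(|u-z_0|\ge\varepsilon)\le C_\varepsilon\sqrt\eta$.

In both cases we can fix $\eta$, independently of $n$, so that
$$P_\eta(|u-z_0|\ge\varepsilon)\le1/4,\qquad\theta_0'\Sigma_\eta\theta_0\le2\varepsilon^2.$$
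For this $\eta$, the mean $\bar w=Ew(g(u))$ is bounded below uniformly in $n$.

*Orthogonal directions do not.* For unit $v\perp\theta_0$ and any real $a$,
$$P_\eta(|x'v-a|\le t,\ |u-z_0|<\varepsilon)\le\frac{2Kt}{\bar w}\int_{|z-z_0|<\varepsilon}w(g(z))\,dz\le2K^2t.$$
Taking $t=1/(8K^2)$ gives $v'\Sigma_\eta v\ge c_1$, where $c_1$ depends only on $K$.

Since $\Sigma_\eta\succeq0$, every vector $a=a_\parallel+a_\perp$, decomposed along $\theta_0$, satisfies $a'\Sigma_\eta a\ge\frac12a_\perp'\Sigma_\eta a_\perp-a_\parallel'\Sigma_\eta a_\parallel$. Thus, for every feasible $F$ in (2.2),
$$\langle\Sigma_\eta,F\rangle\ge\tfrac{c_1}2(1-\theta_0'F\theta_0)-2\varepsilon^2.\tag{B.1}$$

*The weight can be reproduced from $y$.* The laws of $g(u)$ are uniformly tight. By Fejér's theorem applied to a periodic extension of $w$ with a long period, trigonometric polynomials approximate $w(g(u))$ in $L^2$, uniformly in $n$. By tightness, we may move their frequencies slightly to rationals at which the characteristic function of $\epsilon$ is nonzero.

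At such a frequency $q$, the map $\psi\mapsto E\psi(\cdot+\epsilon)$ is invertible on the span of $\cos(q\,\cdot)$ and $\sin(q\,\cdot)$. So there is a fixed trigonometric polynomial $\psi$, with rational frequencies and coefficients, for which $E[\psi(y)|x]$ is as close to $w(g(u))$ in $L^2$ as we wish. It is used in Search I for all large $n$.

Let $M_\psi$ be the population version of $\widehat M_\psi$. By the Cauchy–Schwarz inequality, we may choose $\psi$ so that $\|M_\psi/\bar w^2-\Sigma_\eta\|_{\rm op}\le\varepsilon^2$.

*The program finds the index.* The matrix $\theta_0\theta_0'$ is feasible. The solution $\widehat F$ therefore satisfies
$$\langle\Sigma_\eta,\widehat F\rangle\le\theta_0'\Sigma_\eta\theta_0+2\varepsilon^2+2\lambda R^2/\bar w^2\le5\varepsilon^2.$$
By (B.1), $1-\theta_0'\widehat F\theta_0\le14\varepsilon^2/c_1$. Let $f$ be the leading eigenvector of $\widehat F$ and $\mu$ its eigenvalue. Then $\mu\ge\theta_0'\widehat F\theta_0$ and $\theta_0'\widehat F\theta_0\le(f'\theta_0)^2+1-\mu$. Hence $1-(f'\theta_0)^2\le28\varepsilon^2/c_1$. As $\varepsilon$ is arbitrary, the claim follows.

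**Case (B).** We first show that there is an integer $M$ with the following property. For all $n\ge M$ and all $v$ with $\omega=\theta_0-v$ satisfying $\varepsilon\le\|\omega\|\le1$, some $j\le k$ and some test function with frequencies in $\mathbb Q_M$ give
$$|\langle C_j(\psi),\omega^{\otimes j}\rangle|=|E[\psi\,a_j(x'\omega)]|\ge1/M.\tag{B.2}$$

If not, take a sequence of counterexamples and pass to a limit $(S,W,Y)$. Let $a_j$ now denote the Appell polynomials of $W$. Uniform integrability gives $E[e^{i(qY+q'S)}a_j(W)]=0$ for all rational $q,q'$ and all $j\le k$. Thus $E[a_j(W)|S,Y]=0$. Since the $a_j$ are monic, the first $k$ conditional moments of $W$ are constant, contrary to (B)(ii).

By (B)(i) and duality, $\|C_j(\psi)\|\le K$. Soft thresholding then gives $\|\widetilde C_j\|\le K$ and $\|\widetilde C_j-C_j\|_\infty\le2\lambda$.

At the start of a round, let $v$ be the listed vector closest to $\theta_0$. Then $\|\omega\|\le1$ and $\|\omega\|_1\le2R$. If $\|\omega\|\ge\varepsilon$, (B.2) yields
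$$\|\widetilde C_j'\omega\|\ge|\langle\widetilde C_j,\omega^{\otimes j}\rangle|\ge1/M-2\lambda(2R)^k\ge1/(2M).$$
The squared singular values of $\widetilde C_j$ sum to at most $K^2$. Writing $f_i$ for its left singular vectors, we get
$$\frac1{4M^2}\le K^2\max_{i\le N}(f_i'\omega)^2+\frac{K^2}N.$$

So $|f_i'\omega|\ge1/N$ for some $i\le N$. One of $v\pm f_i/N$ then has squared distance at most $\|\omega\|^2-N^{-2}$ from $\theta_0$. Projection onto the $\ell_1$ ball, which contains $\theta_0$, does not increase this distance. After $N^2$ rounds some listed vector is within $\varepsilon$ of $\theta_0$, and its normalization is within $2\varepsilon$. □

### C. Proofs of the Main Results

Define
$$\delta(v)=\inf\{\|v-\theta_0-\xi\|:\ \operatorname{supp}\xi\subset J,\ \|\xi\|_\infty\le\lambda,\ \|\xi\|\le h\}.$$
Then $\delta(v)\le\|v-\theta_0\|\le\delta(v)+h$.

LEMMA C.1. *Let $(v,\varphi)$ be $\kappa$-admissible and $\rho=\|v-\theta_0\|$. Put*
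$$\mathcal T=\{\Delta:\operatorname{supp}\Delta\subset J,\ v'\Delta=0\},\qquad\xi=\operatorname*{argmin}_{\Delta\in\mathcal T}\|\epsilon-Z\Delta\|.$$
*W.h.p. the following hold.*

1. *For any given collection of at most $n^2$ vectors $a$ as in Lemma A.1, $|a'\xi|\lesssim\|a\|/\sqrt n$. In particular $\|\xi\|_\infty\le\lambda$ and $\|\xi\|=o(h)$.*
2. *$v^+=\theta_0+\xi+\beta$, where $\delta(v^+)\le\|\beta\|\le C\{\delta(v)/\ell+(\kappa+\rho+h)(\rho+h)\}$.*

**Proof.** By Lemma A.3, the eigenvalues of $Z'Z/m$ on $\mathcal T$ lie in $[c,C]$. So $a'\xi$ is a linear form in $\epsilon$ with coefficient norm at most $C\|a\|/\sqrt m$. Lemma A.1 gives part 1, since $\sqrt{d_1/n}\le2h/\ell$.

Let $\vartheta_0=\theta_0/(v'\theta_0)$, so that $v'\vartheta_0=1$ and $\|\vartheta_0-\theta_0\|\le\rho^2$. Define
$$r_t=\{g(u_t)-g(s_t)-\varphi(s_t)(x_t'\vartheta_0-s_t)\}\,1\{\varphi(s_t)\ne0\}.$$
The matrix $Z'$ annihilates functions of $s_t$, and also vectors supported where $\varphi(s_t)=0$. Therefore $Z'Y=Z'(Z\vartheta_0+r+\epsilon)$.

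The variable $u_t-s_t$ has sub-Gaussian norm at most $C(\rho+h)$. Taylor's formula and Assumption 3.3 bound the $L^4$ norm of $r_t$ by $C(\kappa+\rho+h)(\rho+h)$. By Chebyshev's inequality, w.h.p.
$$\|r\|_m\le C(\kappa+\rho+h)(\rho+h).\tag{C.1}$$

Put $\Delta=\vartheta-\vartheta_0-\xi$, which is orthogonal to $v$. Let $D$ be the symmetric difference of $J$ and $J(v)$. Comparing the objective (2.3) at $\vartheta$ and at $\vartheta_0+\xi$ gives
$$\|Z\Delta\|_m^2\le\tfrac2m(\epsilon-Z\xi)'Z\Delta+2\|r\|_m\|Z\Delta\|_m+\lambda\|\Delta_D\|_1-\lambda\|\Delta_{J^c}\|_1.$$

Let $\iota_j$ be the $j$th coordinate vector. The vector $\Delta-\sum_{j\notin J}\Delta_j(\iota_j-v_j\vartheta_0)$ lies in $\mathcal T$, and $\epsilon-Z\xi$ is the projection of $\epsilon$ off $Z\mathcal T$. Lemma A.3 gives $\|Z(\iota_j-v_j\vartheta_0)\|_m\le C$. By Lemma A.1, the first term on the right is then at most $\frac\lambda2\|\Delta_{J^c}\|_1$.

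By the signal condition, $|v_j-\theta_{0j}|\ge\ell\lambda$ for $j\in D$. Hence $a:=\lambda|D|^{1/2}\le2\delta(v)/\ell$. Combining these bounds,
$$\|Z\Delta\|_m^2+\lambda\|\Delta_{J^c}\|_1\le2a\|\Delta\|+4\|r\|_m^2.\tag{C.2}$$

In particular $\lambda\|\Delta\|_1\le o(1)\|\Delta\|+4\|r\|_m^2$. Lemma A.3 gives $\|Z\Delta\|_m^2\ge c\|\Delta\|^2-\lambda^2\|\Delta\|_1^2$. Since $\|r\|_m\le C$, (C.2) implies $\|\Delta\|\le C(a+\|r\|_m)$.

It follows that $\|\vartheta-v\|\le C(\rho+h)$. Since $\|\vartheta\|^2=1+\|\vartheta-v\|^2$, normalization moves $\vartheta$ by at most $C(\rho+h)^2$. This proves part 2. □

Because $\rho\le\delta(v)+h$, there is a constant $\varepsilon_0>0$ such that $\kappa,\delta(v)\le\varepsilon_0$ imply
$$\delta(v^+)\le\|\beta\|\le\delta(v)/3+C(\kappa+h)h.\tag{C.3}$$
Suppose that a run starts with $\kappa,\delta(v)\le\varepsilon_0$ and its iterates remain admissible. Since $3^{-\log n}\le1/n\le h^2$, its last step satisfies
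$$\|v-\theta_0\|\le Ch,\qquad\|\beta\|\le C(\kappa+h)h.\tag{C.4}$$

LEMMA C.2. *Suppose $\|\check v-\theta_0\|\le n^{-1/5}$. W.h.p. the following hold.*

1. *For all unit $v$ with $\|v-\theta_0\|\le n^{-1/5}$, each retained cell $I$ has $P(x'v\in I)\ge b/(2\log n)$, and $P([x'v]\notin\mathcal R)=o(1)$.*
2. *$\sup_{\mathcal R}|\varphi_1-g'|\le n^{-1/20}$.*
3. *If $\sup_{\mathcal R}|\varphi_i-g'|\le\kappa\le1$ and the last step of run $i$ is admissible and satisfies (C.4), then $\sup_{\mathcal R}|\varphi_{i+1}-g'|\lesssim b^2+(\kappa+h)h/b$.*

**Proof.** By Assumption 3.2, the probabilities that $u$, $x'v$ and $[x'v]$ fall in a given interval differ by $O(n^{-1/6})$. By Hoeffding's inequality, w.h.p. all empirical cell frequencies are within $n^{-1/3}$ of their means. Both errors are $o(b/\log n)$. This gives the lower bound for retained cells. The discarded cells have total probability $O(N/\log n)$, and part 1 follows.

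Consider a quadratic fit in $z_t=x_t'v$ on a retained cell, rescaled to $[0,1]$. The conditional density of the rescaled variable is at most $2K\log n$. A quadratic with unit coefficient norm is at most $t$ in modulus on a subset of $[0,1]$ of measure $O(\sqrt t)$. So the conditional Gram matrix has smallest eigenvalue at least $c/\log^4n$. W.h.p. the cell contains at least $mb/(4\log n)$ observations, and Hoeffding's inequality gives the same eigenvalue bound for the empirical Gram matrix.

The fitted derivative is therefore a linear combination of the responses, with weights $L_t(z)$ satisfying
$$\sum_t|L_t(z)|\lesssim1/b,\qquad\sum_tL_t(z)^2\lesssim(nb^3)^{-1}=b^4.$$
The weights are affine in $z$, so random terms need to be bounded only at the cell endpoints. The fit reproduces quadratics, and Lemma A.1 applies to the errors. Hence, uniformly on $\mathcal R$,
$$\Big|\sum_tL_t(z)\{g(z_t)+\epsilon_t\}-g'(z)\Big|\lesssim b^2.$$

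For $\varphi_1$, the responses differ from $g(z_t)+\epsilon_t$ by $\lesssim n^{-1/5}$ w.h.p. The total error is $\lesssim n^{-2/35}$, which proves part 2.

For $\varphi_{i+1}$, the responses are $g(z_t)+\epsilon_t-\varphi_i(z_t)x_t'\xi+\tilde r_t$, where
$$\tilde r_t=g(u_t)-g(z_t)-\varphi_i(z_t)(u_t-z_t)-\varphi_i(z_t)x_t'\beta.$$
The new fold is independent of $(v,\beta)$. So (C.4) gives $|\tilde r_t|\lesssim(\kappa+h)h$ w.h.p. whenever $z_t\in\mathcal R$. These terms contribute $\lesssim(\kappa+h)h/b$.

The term in $\xi$ equals $-a'\xi_J$ with $a=\sum_tL_t(z)\varphi_i(z_t)x_{t,J}$. This vector does not depend on the errors that define $\xi$. A net argument gives $\|X_J\|_{\rm op}\le C\sqrt m$ w.h.p., so $\|a\|\lesssim\sqrt n\,b^2$. Lemma C.1 gives $|a'\xi_J|\lesssim b^2$, which proves part 3. □

**Proof of Theorem 3.1.**

*Stage 1.* Decrease $\varepsilon_0$ if necessary. For large $n$, $\Phi$ contains a function $\varphi_0$ that is within $\varepsilon_0$ of $g'$ on an interval containing $[-M_0,M_0]$ and is zero elsewhere. By Lemma A.2, $(v,\varphi_0)$ is $\varepsilon_0$-admissible whenever $\|v-\theta_0\|\le2\varepsilon_0$.

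By Theorem B.1, with probability tending to one, $\mathcal L$ contains a vector within $\varepsilon_0$ of $\theta_0$. By (C.3), the run from this vector with $\varphi_0$ stays admissible and ends within $Ch$ of $\theta_0$.

For any output $v$, put $s=[x'v]$ and $y^\circ=y-E(y|s)$. Define
$$Q_0(v)=E(y^\circ)^2=E\epsilon^2+E\operatorname{Var}(g(u)|s).$$
We have $Q(v)=\|Y^\circ\|_m^2-\|\Pi_vY^\circ\|_m^2$. The first term has mean $Q_0(v)$ and variance $O(1/m)$. The second has mean at most $\sum_s\min(p_s,1/m)\operatorname{Var}(y|s)$.

In this sum, the values $|s|>\log n$ contribute $O(1/n)$. For the others use $\min(p_s,1/m)\le p_s^{1/4}m^{-3/4}$, Hölder's inequality and $Ey^8\le C$. They contribute at most $C\{\log n/(hm)\}^{3/4}=O(n^{-1/2})$.

There are at most $\log n$ outputs, so $\max_v|Q(v)-Q_0(v)|=o_P(n^{-0.45})$. The good output has $Q_0(v)-E\epsilon^2\le Ch^2$. Lemma A.2(3) now shows that $\check v$ is within $Cn^{-0.225}$ of $\theta_0$ or of $-\theta_0$, with probability tending to one.

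In the second case, replace $(g,\theta_0)$ by $(g(-\,\cdot),-\theta_0)$ in what follows. The remaining argument uses only Assumptions 3.1–3.4, which this change preserves. The final sign normalization undoes it.

*Stages 2 and 3.* By (C.3) and Lemma C.2(1), all later iterates stay within $n^{-1/5}$ of $\theta_0$ and are admissible. Since $b^2=n^{-2/7}$ and $h/b\le n^{-3/28}$, Lemma C.2 shows in turn that the errors of $\varphi_1,\varphi_2,\varphi_3$ on $\mathcal R$ are at most $n^{-1/20}$, $n^{-3/20}$ and $h$.

By (C.4), the final output is $v=\theta_0+\xi+\beta$ with $\|\beta\|\le Ch^2$. Thus $\|v-\theta_0\|_\infty\le2\lambda$ and $\|v-\theta_0\|=o(h)$. The signal condition gives $\widehat J=J$, which proves part 1. It also follows that $\|\bar v-\theta_0\|=o(h)$.

*Normality.* On the main sample, $\widehat\vartheta-\vartheta_0$ is the least squares coefficient of $\epsilon+r$ over $\mathcal T$. By (C.1), $\|r\|_m\le Ch^2$. Normalization adds $O(h^2)$, and the first coordinate has the correct sign by Lemma C.1(1) and the signal condition. Since $h^2=o(n^{-1/2})$,
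$$\alpha'(\widehat\theta_J-\theta_1)=a'\epsilon+o_P(n^{-1/2}),\qquad a=\bar ZG^+\alpha.$$

Lemma A.3 and $\limsup|\alpha'\theta_1|<1$ give $c/n\le\|a\|^2\le C/n$. W.h.p. the rows of $\bar Z$ have norm $\lesssim\sqrt{d_1}$, so $\max_ta_t^2\lesssim d_1/n^2=o(1/n)$. Condition on the regressors and the folds, and put $\sigma_t^2=E(\epsilon_t^2|x_t)$. Lyapunov's theorem and Chebyshev's inequality give
$$\frac{a'\epsilon}{(\sum_ta_t^2\sigma_t^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\sum_ta_t^2\epsilon_t^2}{\sum_ta_t^2\sigma_t^2}\xrightarrow{P}1.$$

Only rows with $\varphi_3(s_t)\ne0$ have $a_t\ne0$. On these rows $\widehat\epsilon$ is the residual of $\epsilon+r$ from a projection of rank $O(d_1+N/h)$. The sum of $(\widehat\epsilon_t-\epsilon_t)^2$ over them is therefore $O_P(\sqrt n)$. As $d_1\le2\sqrt n/\ell^4$, we obtain $\sum_ta_t^2(\widehat\epsilon_t-\epsilon_t)^2=o_P(1/n)$. Since $\alpha'\widehat V\alpha=\sum_ta_t^2\widehat\epsilon_t^{\,2}$, part 2 follows.

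*Variance.* Let $s=[x'\bar v]$. For fixed $M,\tau>0$,
$$P(s\ne[u])\le P(|u|>M)+P(|x'(\bar v-\theta_0)|>\tau h)+CM\tau.$$
The middle term tends to zero, so $P(s\ne[u])\to0$.

For unit $\Delta$ supported on $J$, put $\zeta=g'(u)x'\Delta$. The following approximations are uniform in $\Delta$. First, $\varphi_3(s)-g'(u)\to0$ in $L^4$, so $\Delta'H\Delta=E\operatorname{Var}(\zeta|s)+o(1)$. Second, $E\operatorname{Var}(\zeta|s)=E\operatorname{Var}(\zeta|[u])+o(1)$. Indeed, $E\zeta^4\le C$ allows us to truncate $\zeta$. Its best predictors are then bounded, and $s=[u]$ with probability tending to one. Hence
$$\Delta'H\Delta=E\operatorname{Var}(\zeta|[u])+o(1)\ge\Delta_J'\mathcal I\Delta_J+o(1).$$
Under the Lipschitz condition, $E(\zeta|u)$ is approximated in $L^2$ by its value at $[u]$, so equality holds up to $o(1)$.

Finally,
$$n\alpha'G^+\alpha=\max_{\Delta\perp\bar v_J}\{2\alpha'\Delta-\Delta'G\Delta/n\},\qquad\alpha'\mathcal I^+\alpha=\max_{\Delta\perp\theta_1}\{2\alpha'\Delta-\Delta'\mathcal I\Delta\}.$$
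Both maxima are attained at bounded vectors, by Lemmas A.2 and A.3. The projections onto the two hyperplanes differ by $o(1)$. Part 3 now follows from Lemma A.3 and $n\alpha'\widehat V\alpha=\sigma^2n\alpha'G^+\alpha+o_P(1)$. □

**Proof of Proposition 3.1.** We may take $B$ symmetric. For $j\ge1$, the polynomial $\langle A_j(x),B\rangle$ has mean zero. Its $i$th partial derivative is $j\langle A_{j-1}(x),B_i\rangle$, where $B_i$ is the $i$th slice of $B$. In case 1, induction gives $E\langle A_j(x),B\rangle^2\le C_P^j(j!)^2\|B\|^2$.

In case 2, the Appell tensor of $x$ is $\Gamma^{\otimes j}$ applied to that of $z$. Each entry of the latter is a product of centered univariate Appell polynomials in distinct coordinates, and has bounded variance. Entries involving different sets of coordinates are uncorrelated. So each entry is correlated with at most $j^j$ entries, and their covariance matrix has bounded operator norm. □

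**Proof of Proposition 3.2.** Take a limit as in Definition 3.1 and put $U=S+W$. By weak convergence and uniform integrability, $U$ and $W/\rho$ are sub-Gaussian with densities at most $K$. Also $E(Y|S,W)=g(U)$ and $Eg'(U)^2\ge1/K$.

Decompose $v_n$ along $\theta_0$ and its orthogonal complement. Along a subsequence, either $(U,S)$ has a density, or $S=aU$ with $a\ne1$. If $S=aU$ with $a\ne0$, then $W$ is a nonconstant function of $S$, and $j=1$ works.

We may therefore assume that $(U,S)$ has a density or $S=0$. In both cases $U$ has a conditional density given $S$. Since $\{z:g'(z)\ne0,\ g(z)=r\}$ is countable for each $r$, the variable $g(U)$ is not a function of $S$.

(1) Suppose that $E(W|S,Y)$ is a constant $\mu$. Then
$$0=E\big[(W-\mu)g'(S)\{Y-g(S)-\mu g'(S)\}\big]=E[g'(S)^2(W-\mu)^2]+O(\rho^3).$$
For small $\rho$, Lemma A.2(1) and the density bound for $W/\rho$ make the last expectation at least $c\rho^2$. So $j=1$ works for all $\rho$ below some $\rho_0>0$.

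The limit laws with $\rho\ge\rho_0$ form a weakly compact set, by tightness and a diagonal argument. Those whose first $k$ conditional moments are constant form closed subsets that decrease in $k$. Under a law in their intersection, $W$ is independent of $(S,Y)$, because a sub-Gaussian law is determined by its moments. Then $g(U)=E(Y|S)$, which was excluded above. The intersection is empty, so one of these subsets is empty.

(2) Suppose that the first $p$ conditional moments are constant. Condition on $S=s$ and let $r=E(Y|S=s)$. The function $g-r$ has at most $p$ zeros. So there is a polynomial $q$ of degree at most $p$ with $(g-r)q>0$ outside a finite set. Constancy of the moments gives $E[(Y-r)q(U)|S=s]=0$. But this expectation equals $E[(g(U)-r)q(U)|S=s]>0$, a contradiction.

(3) Suppose that the first two moments of $W$ given $(S,Y)$ are constant. For $j=1,2$ and all $q,q'$,
$$0=E\big[(W^j-EW^j)e^{i(qY+q'S)}\big]=Ee^{iq\epsilon}\cdot E\big[(W^j-EW^j)e^{i(qg(U)+q'S)}\big].$$
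By (A)(i) and continuity, these moments are also constant given $(S,g(U))$.

For large $r$, the set $\mathcal E=\{|g|>r\}$ is the complement of an interval $[z_-,z_+]$. The link is at most two-to-one on $\mathcal E$, and $0<P(U\in\mathcal E)<1$.

If $S=0$, then $E[(U-z_-)(U-z_+)|g(U)]$ is constant. Yet it is positive on $\{U\in\mathcal E\}$ and negative on the complement, a contradiction.

If $(U,S)$ has a density, let $\bar U$ be the other preimage of $g(U)$ on $\{U\in\mathcal E\}$, or $U$ itself if there is none. The monic quadratic with roots $U,\bar U$ has coefficients determined by $g(U)$, and it vanishes at $U=S+W$. Taking conditional expectations gives
$$(S+EW-U)(S+EW-\bar U)+\operatorname{Var}W=0\quad\text{on }\{U\in\mathcal E\}.$$
This leaves at most two values of $S$ for each $U$, which contradicts the existence of a density.

(4) The choice $v_n=0$ shows that the order is at least $k^*$, and $j=k^*$ works whenever $S=0$. Suppose that $S$ is nondegenerate and $E(W|S,Y)$ is constant. The Gaussian variables $S$ and $W$ are then uncorrelated, hence independent. Stein's identity gives
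$$0=E(WY|S)=\operatorname{Var}(W)\,E[g'(S+W)|S].$$
Completeness of the normal location family forces $g'=0$, contrary to Assumption 3.3. So $j=1$ works in this case. □
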